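# Block-diagonal Gaussian inputs and minimax estimation of the Shapley effects of arbitrary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Shapley effects of an arbitrary model whose $p$ inputs are Gaussian, with unknown mean and unknown block-diagonal covariance matrix, from $n$ observations of the inputs. We prove that the minimax rate for the sum of the $p$ absolute errors is $\min\{1,(\sqrt m+\log p+\log\kappa)/\sqrt n\}$, where $m$ is the size of the largest block and $\kappa$ bounds the kurtosis of the output. The model needs no linearity, smoothness or sparsity, and the covariance matrix needs no eigenvalue bound. Thus all the Shapley effects can be recovered when $p$ is almost as large as $e^{\sqrt n}$, although the input distribution cannot be learned once $p$ is of order $n$. The rate is attained by an estimator without tuning parameter, whereas the usual Gaussian plug-in estimator can be inconsistent. Finally, we extend the method to unknown, separated blocks and to banded covariance matrices.

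## 1 Introduction

Global sensitivity analysis apportions the variance of an output $Y=f(X_1,\dots,X_p)$ among the inputs. The Shapley effects of Owen [17] do so with $p$ nonnegative numbers that sum to one, even when the inputs are dependent. If the input distribution is known, they can be computed by simulation [18]. In applications, this distribution is often inferred from a limited number of measurements, and the resulting error remains however many times the model is run.

Broto, Bachoc, Clouvel and Martinez [2] study this error in high dimension. They assume that $f$ is linear, and that the inputs are Gaussian with a well-conditioned block-diagonal covariance matrix whose blocks have bounded size. When $p/n\to y\in\,]0,1[$ and the blocks are separated, they show that the sum of the $p$ errors is of order $n^{-1/2}$, up to a logarithm. Their proof uses the closed formula available for linear models. They leave open the case $p/n\to\infty$.

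Less is known for nonlinear models. The nearest-neighbour estimators of [3] and the linearization of [4] are justified in fixed dimension. Gnasso [9] obtains confidence intervals, assuming that the nuisance functions are estimated faster than $n^{-1/4}$. Koltchinskii and Zhilova [13] treat one smooth functional of a Gaussian mean and covariance, with $p$ smaller than $n$. Karakulev and Singh [12] find minimax rates for the total error in the opposite problem, where the input distribution is known and the model is not. They also note that the error need not vanish if the input distribution is unknown and unrestricted.

There is a natural reason to expect that linearity is essential in high dimension. An arbitrary $f$ can be sensitive to any event, which suggests that the input distribution must be learned in total variation. For Gaussian inputs with blocks of sizes $p_1,\dots,p_K$, this requires $n\gg\sum_kp_k^2\ge p$ [7].

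We show that this expectation is wrong. For every block structure, the minimax total error over all models is, up to universal constants,
$$
\min\Big\{1,\ \frac{\sqrt m+\log p+\log\kappa}{\sqrt n}\Big\}.
$$
Hence $n\gg m+\log^2(p\kappa)$ observations are necessary and sufficient. This covers the regime $p/n\to\infty$ of [2] and removes the linearity assumption. In fact, our upper bound does not involve $p$: the term $\log p$ can be replaced by the entropy of the Shapley effects.

Our estimator computes the Shapley effects under the minimum variance unbiased estimator of the Gaussian distribution. This distribution estimator is classical [8], and the related resampling underlies rotation tests [14] and conditional knockoffs [10]. Our main observation is that, in every ordering of the inputs, the errors of its successive conditional distributions are martingale differences. Therefore, they do not accumulate with the dimension. We combine this with a hypercontractive argument of the kind used for level-$k$ inequalities [16, Section 9.5].

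Section 2 studies the estimator of the input distribution. Section 3 applies it to the Shapley effects, proves optimality and gives the extensions. Section 4 concludes. The proofs are in the appendix.

## 2 Estimation of the input distribution

### 2.1 Problem and notation

Let $n,p\ge2$. We observe independent vectors $X^{(1)},\dots,X^{(n)}$ with distribution $P=\mathcal N(\mu,\Sigma)$ on $\mathbb R^p$, where $\mu$ and the positive definite matrix $\Sigma=(\sigma_{ij})$ are unknown. They form the rows of a matrix $G$, with columns $G_1,\dots,G_p$. Let $\overline X$ and $S$ be the empirical mean and covariance, the latter with divisor $n$.

If $B=\{B_1,\dots,B_K\}$ is a partition of $[1:p]$, the matrix $\Gamma_B$ is obtained from $\Gamma$ by setting to zero the entries that join different blocks.

**Condition 1.** We have $\Sigma=\Sigma_B$.

Until Section 3.3, the partition $B$ is known. We write $m_i$ for the size of the block containing $i$, and $m=\max_im_i$. The choice $m=p$ imposes no structure.

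For a distribution $Q$, we write $Qg=\int g\,dQ$. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.2 The estimator

Consider the sphere
$$
\mathbb S=\{a\in\mathbb R^n:\ \langle a,\mathbf 1\rangle=1,\ |a|=1\},
$$
where $\mathbf 1=(1,\dots,1)$. Draw $a^1,\dots,a^K$ uniformly on $\mathbb S$, independently of each other and of $G$, and set
$$
X_j^*=\langle a^k,G_j\rangle\qquad\text{for }j\in B_k. \tag{1}
$$
We define $\widehat P$ as the distribution of $X^*$ given $G$.

For fixed weights, the vector (1) has distribution $P$. Thus $\mathbb E\widehat Pg=Pg$ for all integrable $g$. In particular, a $P$-null set is almost surely $\widehat P$-null.

Multiplying the columns of each block by an orthogonal matrix that fixes $\mathbf 1$ preserves both the distribution of $G$ and the statistic $(\overline X,S_B)$. It follows that $\widehat P$ is also the conditional distribution of any observation $X^{(l)}$ given $(\overline X,S_B)$.

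Under $\widehat P$, the blocks are independent, the mean is $\overline X$ and the covariance matrix is $S_B$. However, $\widehat P$ is not Gaussian. Its conditional distributions are explicit when $m\le n-2$. If $B_k=v\sqcup v'$, then, given $X_v^*=x_v$, the vector $X^*_{v'}$ is distributed as
$$
\overline X_{v'}+S_{v'v}S_{vv}^{-1}(x_v-\overline X_v)+\sqrt{n-1-q}\,\big(S_{v'v'}-S_{v'v}S_{vv}^{-1}S_{vv'}\big)^{1/2}U. \tag{2}
$$
Here $q=(x_v-\overline X_v)^TS_{vv}^{-1}(x_v-\overline X_v)$, and $U$ consists of $|v'|$ coordinates of a uniform unit vector of $\mathbb R^{n-1-|v|}$.

### 2.3 Convergence in high dimension

First, $\widehat P$ integrates each fixed nonnegative function with a small relative error.

**Proposition 1.** *Under Condition 1, if $g\ge0$ and $0<Pg^2<\infty$, then*
$$
\mathbb E|\widehat Pg-Pg|\le\frac{C}{\sqrt n}\,Pg\,\log\frac{e\,(Pg^2)^{1/2}}{Pg}.
$$

We now turn to conditional expectations. Fix $f\in L^4(P)$ and an ordering $\pi$ of $[1:p]$. If $u$ is the set of predecessors of $i$, let
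$$
D_i^\pi(Q)=\mathbb E_Q(f\mid x_{u\cup\{i\}})-\mathbb E_Q(f\mid x_u).
$$
We abbreviate $D_i=D_i^\pi(P)$ and $\widehat D_i=D_i^\pi(\widehat P)$, and we set
$$
\delta_i=PD_i^2,\qquad \ell_i=\log\frac{e\,(PD_i^4)^{1/2}}{\delta_i},
$$
with $\delta_i\ell_i=0$ if $\delta_i=0$. Note that $\sum_i\delta_i=\operatorname{Var}_Pf$.

**Proposition 2.** *Under Condition 1, for every ordering,*
$$
\mathbb E\sum_{i=1}^p\widehat P(\widehat D_i-D_i)^2\le\frac1n\sum_{i=1}^p\delta_i\,(4m_i+16\ell_i).
$$

Each conditional expectation may integrate over up to $p$ inputs with an estimated distribution. Nevertheless, each input contributes to the bound according to its share of the variance.

## 3 Application to the estimation of the Shapley effects

### 3.1 The Shapley effects

For $f\in L^2(Q)$, let
$$
\theta_i(Q,f)=\frac1{p!}\sum_\pi Q\big(D_i^\pi(Q)^2\big),\qquad \eta(Q,f)=\frac{\theta(Q,f)}{\operatorname{Var}_Qf}.
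$$
Each summand is the increase in explained variance when $X_i$ is added to its predecessors. Thus $\eta(Q,f)$ is the vector of Shapley effects of [17]. Whenever we normalize a zero vector, we take the uniform probability vector.

The model $f$ is a Borel function that we can evaluate, such as a computer code. Our target and our estimator are
$$
\eta=\eta(P,f),\qquad\widehat\eta=\eta(\widehat P,f).
$$
We assume that $Y=f(X)$, with $X\sim P$, has positive variance and finite kurtosis
$$
\kappa(P,f)=\mathbb E(Y-\mathbb EY)^4/\operatorname{Var}(Y)^2.
$$

### 3.2 Estimation of the Shapley effects in high dimension

Define the average block size and the entropy of the Shapley effects by
$$
\overline m=\sum_i\eta_im_i\le m,\qquad H(\eta)=\sum_i\eta_i\log(1/\eta_i)\le\log p.
$$
The next two propositions are our main result.

**Proposition 3.** *Under Condition 1, for all $n,p,\mu,\Sigma$ and $f$,*
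$$
\mathbb E\sum_{i=1}^p|\widehat\eta_i-\eta_i|\le C\,\frac{\sqrt{\overline m}+H(\eta)+\log\kappa(P,f)}{\sqrt n}. \tag{3}
$$

To state optimality, consider the minimax risk
$$
\mathcal R(n,B,\kappa)=\sup_f\ \inf_{\widetilde\eta}\ \sup_P\ \mathbb E\|\widetilde\eta-\eta(P,f)\|_1.
$$
The last supremum is over the Gaussian distributions that satisfy Condition 1 and $\kappa(P,f)\le\kappa$. The estimator $\widetilde\eta$ may depend arbitrarily on $f$, $B$ and $\kappa$.

**Proposition 4.** *For all $n,p\ge2$, all $\kappa\ge4$ and every partition $B$ with largest block of size $m$,*
$$
c\min\Big\{1,\frac{\sqrt m+\log(p\kappa)}{\sqrt n}\Big\}\le\mathcal R(n,B,\kappa)\le C\min\Big\{1,\frac{\sqrt m+\log(p\kappa)}{\sqrt n}\Big\}.
$$

For example, let $f$ be the indicator of a failure event of probability $q\le1/2$, so that $\eta$ is the vector of target Shapley effects [11]. Then $\kappa(P,f)\le1/q$, and $n\gg m+\log^2(p/q)$ observations suffice, even if none of them is a failure.

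**Remark 1.** Suppose that $f$ is linear and $m\le n-2$. By (2), we have $\widehat\eta=\eta(\mathcal N(\overline X,S_B),f)$, which is the estimator of [2] with known coefficients and known blocks. Each $D_i$ is then Gaussian, so $\ell_i=\log(e\sqrt3)$, and our proof gives the bound $C\sqrt{\overline m/n}$.

For nonlinear models the two estimators differ, and the Gaussian one can have the largest possible error.

**Proposition 5.** *Let $n\to\infty$ and $p/n^2\to\infty$. Let $P=\mathcal N(0,I_p)$ and let $B$ be the partition into singletons. There are models $f:\mathbb R^p\to\{-1,1\}$ with $\kappa(P,f)=1$ such that*
$$
\|\eta(\mathcal N(\overline X,S_B),f)-\eta\|_1\longrightarrow2\quad\text{in probability.}
$$

For $p=n^3$, the error of $\widehat\eta$ on the same models is $O(\log n/\sqrt n)$.

The method also applies to individual predictions. The conditional SHAP values [1] are the functions $\mathrm{Sh}_i(Q)=\frac1{p!}\sum_\pi D_i^\pi(Q)$.

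**Corollary 1.** *Under Condition 1, at each observation $X^{(l)}$,*
$$
\mathbb E\sum_{i=1}^p\big(\mathrm{Sh}_i(\widehat P)-\mathrm{Sh}_i(P)\big)^2(X^{(l)})\le C\,\frac{\overline m+H(\eta)+\log\kappa(P,f)}{n}\operatorname{Var}(Y).
$$

### 3.3 Unknown blocks and computational cost

When $B$ is unknown, we threshold the empirical correlations, as in [2, 6]. Let $\lambda=C_0\sqrt{\log(pn)/n}$, where $C_0$ is a large enough universal constant. Join two inputs if their empirical correlation exceeds $\lambda$ in absolute value, and let $\widehat B$ be the partition into connected components.

**Condition 2.** Each block of $B$ is connected by the pairs whose true correlation is at least $2\lambda$ in absolute value.

Conditions 1, 2 and 4 of [2], which require links of size $n^{-1/4}$, imply this condition for large $n$.

**Proposition 6.** *Under Conditions 1 and 2, the estimator $\widehat\eta$ computed with $\widehat B$, on the same sample, satisfies*
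$$
\mathbb E\|\widehat\eta-\eta\|_1\le C\,\frac{\sqrt m+\log(p\,\kappa(P,f))}{\sqrt n}.
$$

To compute $\widehat\eta$, we use the random permutation method of [18]. Draw a uniform ordering and a point $X^*$ from $\widehat P$. For $0\le i<p$, keep the first $i$ coordinates of $X^*$ and redraw the others from their conditional distribution, to obtain $X^{*i}$. Set $T_i=\frac12(f(X^*)-f(X^{*i}))^2$ and $T_p=0$, and credit $T_{i-1}-T_i$ to the $i$-th input of the ordering. Average the credits over $N$ independent repetitions, take positive parts and normalize.

**Proposition 7.** *Under Condition 1, this procedure uses $N(p+1)$ evaluations of $f$ and satisfies (3) with the additional term $6p\sqrt{\kappa(P,f)/N}$.*

The minimax rate is thus attained at a cost polynomial in $n$, $p$ and $\kappa$, with no factor $2^m$.

### 3.4 Beyond block-diagonal matrices

The martingale argument also applies when the dependence is only local.

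**Condition 3.** There is a known graph on $[1:p]$ such that $\sigma_{ij}=0$ whenever $i\ne j$ are not adjacent. The condition number of $\Sigma$ is at most a known $\Lambda$.

Let $R=\lceil3\Lambda\log(\Lambda pn)\rceil$ and $L=\log(5pn)$. Let $m_R$ be the maximum of $L$ and of the sizes of the balls of radius $R$ in the graph.

Given an ordering $\pi$, let $v_j$ be the set of predecessors of $j$ within distance $R$. Generate the coordinates of $X^*$ in this order. At step $j$, draw $a$ uniformly from
$$
\{a\in\mathbb S:\ \langle a,G_i\rangle=X_i^*\text{ for all }i\in v_j\}
$$
and set $X_j^*=\langle a,G_j\rangle$. If this set is empty, set $X_j^*=0$. Call $\widehat P^\pi$ the distribution of $X^*$ given $G$. Let $\check\eta$ be the normalization of the vector with coordinates $\frac1{p!}\sum_\pi\widehat P^\pi\big(D_i^\pi(\widehat P^\pi)^2\big)$.

**Proposition 8.** *Under Condition 3 alone, if $|f|\le1$, then*
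$$
\mathbb E\|\check\eta-\eta\|_1\le\frac{C\,L}{\operatorname{Var}(Y)}\sqrt{\frac{m_R}{n}}.
$$

For fixed $\Lambda$ and $\operatorname{Var}(Y)$, a covariance matrix of bandwidth $w$ gives the rate $\sqrt{w/n}\,\log^{3/2}(pn)$. Finite-range fields on a lattice of fixed dimension also give $n^{-1/2}$ up to powers of $\log(pn)$. No stationarity is required.

### 3.5 Discussion about the assumptions

Under Condition 1, the eigenvalues of $\Sigma$ are unrestricted, and $f$ may contain interactions of any order between the blocks. Gaussianity is essential to our proof, since it makes the resampling (1) exactly unbiased. Unlike [2], we do not estimate the model from noisy outputs. If $f$ is a surrogate fitted on independent data, our results apply to the Shapley effects of that surrogate.

Condition 2 is used only to find the blocks. We do not know whether it can be removed for arbitrary models. We also do not claim that the logarithms in Proposition 8 are optimal.

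## 4 Conclusion

With block-diagonal Gaussian inputs, estimating all the Shapley effects of an arbitrary model to a small total error $\varepsilon$ takes of the order of $(m+\log^2(p\kappa))/\varepsilon^2$ observations. This can be exponentially fewer than are needed to learn the input distribution. It suffices to run an existing algorithm with the Gaussian conditional sampler replaced by (2). Unknown blocks without separation and non-Gaussian inputs remain open.

## Appendix

**Notation**

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For $h\in[0,1]$ and $N\ge1$, let $r_{h,N}=h+(1-h)\xi$, where $\xi$ is one coordinate of a uniform unit vector of $\mathbb R^N$. We have $|r_{h,N}|\le1$, $\mathbb E\xi=0$, $\mathbb E\xi^2=1/N$ and $\mathbb Ee^{t\sqrt N\xi}\le e^{t^2/2}$.

We use two classical facts. Let $g$ be a square-integrable function of a standard Gaussian vector $U$, and let $W_d$ be the squared norm of its Hermite component of degree $d$. *Mehler's formula* states that, if $U,U'$ are jointly Gaussian and standard with cross-covariance $rI$, then $g\mapsto\mathbb E(g(U')\mid U)$ multiplies the component of degree $d$ by $r^d$. *Nelson's inequality* [15] states that
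$$
\sum_{d\ge0}s^dW_d\le\|g\|_{1+s}^2\qquad(0\le s\le1). \tag{4}
$$

When an ordering is fixed, we relabel it as $1,\dots,p$ and consider the two filtrations
$$
\mathcal F_j=\sigma(G,X_1^*,\dots,X_j^*),\qquad\mathcal G_j=\sigma(G_1,\dots,G_j,X_1^*,\dots,X_j^*).
$$
Finally, if $x$ has nonnegative coordinates and $y$ is a probability vector, the triangle inequality gives
$$
\big\|x/\|x\|_1-y\big\|_1\le2\|x-y\|_1. \tag{5}
$$

**Proof of Proposition 1**

**Lemma 1.** *Let $L\ge1$ and $W_d\ge0$ satisfy $\sum_ds^dW_d\le e^{4sL}$ for all $s\in[0,1]$. Let $r=r_{h,N}$, with $hL\le1$ and $L^2\le2N$. Then*
$$
hW_1+\mathbb E\sum_{d\ge2}|r|^dW_d\le C\,(hL+L^2/N).
$$

*Proof.* The choice $s=1/L$ gives $W_1\le e^4L$. The choice $s=\max(|r|,1/L)$ gives
$$
\sum_{d\ge2}|r|^dW_d\le(r/s)^2e^{4sL}\le e^4L^2r^2e^{4L|r|}.
$$
Since $|r|\le h+|\xi|$ and $L\le\sqrt{2N}$, the exponential moment bound on $\xi$ yields $\mathbb E\,r^2e^{4L|r|}\le C(h^2+1/N)$. We conclude using $h^2L^2\le hL$. ∎

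We now prove the proposition. Normalize $Pg=1$ and let $L=\log(e\|g\|_2)\ge1$. If $L>\sqrt n$, the bound $\mathbb E|\widehat Pg-1|\le2$ suffices. Assume that $L\le\sqrt n$.

The construction (1) commutes with affine maps acting on each block, so we may take $P=\mathcal N(0,I_p)$. Write $g=\sum_{\alpha\in\mathbb N^K}g_\alpha$, where $g_\alpha$ has Hermite degree $\alpha_k$ in block $k$.

Let $X^*$ and $X^{**}$ be built from the same $G$ with independent weights $(a^k)$ and $(\tilde a^k)$. Given the weights, they are jointly Gaussian, the blocks are independent, and the cross-covariance in block $k$ is $\langle a^k,\tilde a^k\rangle I$. These $K$ inner products are independent copies of $r=r_{1/n,\,n-1}$. By Mehler's formula,
$$
\mathbb E(\widehat Pg)^2=\mathbb E\,g(X^*)g(X^{**})=\sum_\alpha\|g_\alpha\|_2^2\prod_k\mathbb Er^{\alpha_k}.
$$
Let $d=\sum_k\alpha_k$. The product equals $1$ if $d=0$ and $1/n$ if $d=1$. For $d\ge2$, it is at most $\mathbb E|r|^d$, because $\mathbb E|r|^{\alpha_k}\le(\mathbb E|r|^d)^{\alpha_k/d}$. Hence
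$$
\operatorname{Var}(\widehat Pg)\le W_1/n+\mathbb E\sum_{d\ge2}|r|^dW_d.
$$
Hölder's inequality gives $\|g\|_{1+s}^2\le\|g\|_2^{4s/(1+s)}\le e^{4sL}$. By (4), Lemma 1 applies, and $\operatorname{Var}(\widehat Pg)\le CL^2/n$. Since $\widehat Pg$ is unbiased, the result follows. ∎

**Proof of Proposition 2**

**Lemma 2.** *Let $(G,X^*)$ be any random pair with $X^*\sim Q$, and let $\widehat P$ be the distribution of $X^*$ given $G$. For $f\in L^2(Q)$, let $D_j$ and $\widehat D_j$ be the martingale differences of $f$ under $Q$ and $\widehat P$. Suppose that the variables*
$$
b_j=\mathbb E\big(D_j(X^*)\mid\mathcal F_{j-1}\big)
$$
*are martingale differences for $(\mathcal G_j)$. Then, with $\varepsilon=2\sum_j\mathbb Eb_j^2$,*
$$
\mathbb E\sum_j\widehat P(\widehat D_j-D_j)^2\le\varepsilon,\qquad
\mathbb E\sum_j|\widehat P\widehat D_j^2-\widehat PD_j^2|\le\varepsilon+2\sqrt{\varepsilon\operatorname{Var}_Qf}.
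$$

*Proof.* Evaluate all functions at $X^*$, and let $V=\sum_jb_j$. Then
$$
f=Qf+\sum_j(D_j-b_j)+V,
$$
and the $D_j-b_j$ are martingale differences for $(\mathcal F_j)$. Since $\widehat D_j=\mathbb E(f\mid\mathcal F_j)-\mathbb E(f\mid\mathcal F_{j-1})$, we obtain
$$
\widehat D_j-D_j=-b_j+V_j,\qquad V_j=\mathbb E(V\mid\mathcal F_j)-\mathbb E(V\mid\mathcal F_{j-1}).
$$
The variable $b_j$ is $\mathcal F_{j-1}$-measurable, hence orthogonal to $V_j$. Thus
$$
\sum_j\mathbb E(\widehat D_j-D_j)^2=\sum_j\mathbb Eb_j^2+\sum_j\mathbb EV_j^2\le\sum_j\mathbb Eb_j^2+\mathbb EV^2.
$$
By the hypothesis on the other filtration, $\mathbb EV^2=\sum_j\mathbb Eb_j^2$. This proves the first inequality. The second follows from
$$
|\widehat D_j^2-D_j^2|\le(\widehat D_j-D_j)^2+2|D_j||\widehat D_j-D_j|
$$
and the Cauchy–Schwarz inequality, because $\sum_j\mathbb ED_j^2=\operatorname{Var}_Qf$. ∎

**Lemma 3.** *Let $a_0\in\mathbb R^n$ with $h=|a_0|^2\le1$. Let $\nu$ be the distribution of $a_0+\sqrt{1-h}\,w$, where $w$ is a uniform unit vector of an $N$-dimensional subspace orthogonal to $a_0$. For $Z\sim\mathcal N(0,I_n)$ and $\varphi\in L^2(\gamma)$, set*
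$$
A\varphi=\int\varphi(\langle a,Z\rangle)\,\nu(da).
$$
*Then $\mathbb EA\varphi=\gamma\varphi$. Moreover, if $(\varphi_d)$ are the coefficients of $\varphi$ in the orthonormal Hermite basis,*
$$
\operatorname{Var}(A\varphi)=\sum_{d\ge1}\varphi_d^2\,\mathbb Er_{h,N}^d\le(h+1/N)\operatorname{Var}_\gamma\varphi.
$$

*Proof.* Each $\langle a,Z\rangle$ is standard Gaussian. The inner product of two independent draws from $\nu$ is distributed as $r=r_{h,N}$, so Mehler's formula gives the identity. Finally, $\mathbb Er=h$, and $|\mathbb Er^d|\le\mathbb Er^2\le h+1/N$ for $d\ge2$. ∎

We apply Lemma 2 with $Q=P$. Fix $j\in B_k$ and let $v=B_k\cap[1:j-1]$.

*Step 1: the $b_j$ are martingale differences for $(\mathcal G_j)$.* The vector $X^*_{\le j}$ is a function of $G_{\le j}$ and of the weights, and the weights are independent of $G$. So $X^*_{\le j}$ is independent of $G_{>j}$ given $G_{\le j}$. Consequently,
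$$
b_j=\mathbb E\big(D_j(X^*)\mid\mathcal G_{j-1},G_j\big),
$$
which is $\mathcal G_j$-measurable.

By Condition 1, the population regression of $X_j$ on its predecessors involves only $X_v$. Thus
$$
G_j=\beta_0\mathbf 1+G_v\beta+\sigma Z, \tag{6}
$$
where $\beta_0,\beta,\sigma$ are deterministic and $Z\sim\mathcal N(0,I_n)$ is independent of $(G_{<j},a^1,\dots,a^K)$. Taking the inner product with $a^k$ gives
$$
X_j^*=\beta_0+\beta^TX_v^*+\sigma\langle a^k,Z\rangle.
$$
Define the $\mathcal G_{j-1}$-measurable function
$$
\varphi(z)=D_j(X^*_{<j},\,\beta_0+\beta^TX_v^*+\sigma z).
$$
Since $X^*\sim P$, almost surely $\gamma\varphi=0$ and $\gamma\varphi^2=s_j$, where $s_j$ is $\mathbb E_P(D_j^2\mid x_{<j})$ evaluated at $X^*_{<j}$.

Let $\nu$ be the distribution of $a^k$ given $\mathcal G_{j-1}$. As $Z$ is independent of $(a^k,\mathcal G_{j-1})$, we have
$$
b_j=\int\varphi(\langle a,Z\rangle)\,\nu(da).
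$$
The measure $\nu$ is supported on unit vectors, so $\mathbb E(b_j\mid\mathcal G_{j-1})=0$.

*Step 2: the conditional variance.* By Lemma 2, it remains to prove that
$$
\mathbb Eb_j^2\le\delta_j(2m_j+8\ell_j)/n. \tag{7}
$$
Jensen's inequality gives $\mathbb Eb_j^2\le\delta_j$, so we may assume that $\delta_j>0$ and $m_j\le n/2$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $G_v$. Its kernel has almost surely dimension $N=n-1-|v|\ge n/2$. Given $G_{<j}$, observing $X_v^*$ is equivalent to observing $\Pi a^k$, and the other coordinates of $X^*_{<j}$ involve only other weights. The distribution of $a^k$ is invariant under orthogonal maps of $\ker\Pi$.

Therefore $\nu$ has the form in Lemma 3, with $a_0=\Pi a^k$ and $h=|\Pi a^k|^2$. (Applying the remaining columns of the block to a draw from $\nu$ gives (2), with $h=(1+q)/n$.) We obtain
$$
\mathbb Eb_j^2\le\mathbb E(hs_j)+2\delta_j/n. \tag{8}
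$$

*Step 3: the size of $h$.* Write $a^k=\mathbf 1/n+\sqrt{1-1/n}\,w$, where $w=\zeta/|\zeta|$ and $\zeta$ is a standard Gaussian vector of $\mathbf 1^\perp$, independent of $G$. The variable $|\zeta|^2$ is independent of $w$ and has mean $n-1$. Hence
$$
nh=1+(n-1)|\Pi w|^2=1+\mathbb E\big(|\Pi\zeta|^2\mid w,G\big).
$$
Since $|\Pi\zeta|^2\sim\chi^2_{|v|}$, Jensen's inequality gives
$$
\log\mathbb Ee^{nh/4}\le\tfrac14+\tfrac{|v|}2\log2\le m_j/2.
$$
Let $\rho=s_j/\delta_j$. Then $\mathbb E\rho=1$ and $\log\mathbb E\rho^2\le\log(PD_j^4/\delta_j^2)=2\ell_j-2$. Applying Jensen's inequality twice under the probability with density $\rho$, we get
$$
\mathbb E\Big(\rho\,\frac{nh}4\Big)=\mathbb E\Big(\rho\log\frac{e^{nh/4}}\rho\Big)+\mathbb E(\rho\log\rho)\le\frac{m_j}2+2\ell_j-2.
$$
Together with (8), this proves (7). ∎

**Proofs of Proposition 3 and Corollary 1**

Normalize $Pf=0$ and $Pf^2=1$, and write $\kappa=\kappa(P,f)$ and $\widehat\theta=\theta(\widehat P,f)$. For an ordering $\pi$, let $\varepsilon_\pi$ be the right-hand side in Proposition 2. Lemma 2, together with Proposition 1 applied to each $g=D_i^2$, gives
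$$
\mathbb E\sum_i|\widehat P\widehat D_i^2-\delta_i|\le\varepsilon_\pi+2\sqrt{\varepsilon_\pi}+\frac C{\sqrt n}\sum_i\delta_i\ell_i.
$$
Conditional expectations contract $L^4$, so $PD_i^4\le16\kappa$ and $\ell_i\le\log(4e\sqrt\kappa)+\log(1/\delta_i)$.

The average of $\delta_i$ over the orderings is $\eta_i$. By concavity of $x\log(1/x)$, the average of $\sum_i\delta_i\ell_i$ is at most
$$
J=H(\eta)+\log(4e\sqrt\kappa).
$$
Thus the average of $\varepsilon_\pi$ is at most $\overline\varepsilon=(4\overline m+16J)/n$. By the triangle inequality and the concavity of the square root,
$$
\mathbb E\|\widehat\theta-\eta\|_1\le\overline\varepsilon+2\sqrt{\overline\varepsilon}+CJ/\sqrt n. \tag{9}
$$
If $\overline\varepsilon\le1$, then (3) follows from (5) and (9), because $J\ge1$ and $\overline m\ge1$. Otherwise, it follows from $\|\widehat\eta-\eta\|_1\le2\le2\sqrt{\overline\varepsilon}$.

For the corollary, $(\widehat P,X^{(l)})$ has the same distribution as $(\widehat P,X^*)$. By Jensen's inequality over the orderings and Proposition 2, the left-hand side is at most $\overline\varepsilon$. ∎

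**Proof of Proposition 4**

The upper bound follows from Proposition 3. For the lower bound, we use Assouad's argument in the following form.

Fix $f$ and distributions $P_\omega$, for $\omega\in\{-1,1\}^d$. Suppose that $d$ distinct coordinates of $\eta(P_\omega,f)$ are equal to $y_j+\Delta\omega_j$, for $j\le d$ and fixed $y_j$. Suppose also that $n\,\mathrm{KL}(P_\omega\|P_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one coordinate. By Pinsker's inequality, the two sample distributions are then at total variation distance at most $1/2$. So the average error of any estimator on that coordinate, over the pair, is at least $\Delta/2$. Averaging over $\omega$ and summing over $j$, the maximal risk is at least $d\Delta/2$.

Below, $t\in\,]0,1/2]$ is a parameter.

*Step 1: the term $\sqrt m$.* Suppose that $m\ge2$ and that the largest block is $[1:m]$. Let $d=m-1$. Let $Z$ and the $X_i$, $i\ne m$, be independent standard Gaussian variables, and set
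$$
X_m=\sum_{j=1}^d\beta_jX_j+\sigma Z,\qquad\beta_j=\sqrt{\frac{1+t\omega_j}d},\qquad\sigma^2=4-\sum_j\beta_j^2\in[2,4].
$$
Take $f(x)=x_m$, so that $Y$ has variance $4$ and kurtosis $3$. The variance explained by $X_u$ is $4$ if $m\in u$, and $\sum_{j\in u,\,j\le d}\beta_j^2$ otherwise. Since $j$ precedes $m$ in half of the orderings, $\eta_j=(1+t\omega_j)/(8d)$ for $j\le d$.

Flipping $\omega_j$ changes $\beta_j$ by at most $Ct/\sqrt d$ and $\sigma^2$ by $2t/d$. Only the conditional distribution of $X_m$ is affected, and the divergence is at most $Ct^2/d$. The choice $t=c\min(1,\sqrt{d/n})$ gives
$$
\mathcal R(n,B,\kappa)\ge c\min\big(1,\sqrt{(m-1)/n}\big).
$$

*Step 2: the term $\log(p\kappa)$.* Let $d=\lfloor p/2\rfloor$ and $q=1/(2d(\kappa-3))\le1/2$. Set
$$
q_{2j-1}=q(1+t\omega_j),\qquad q_{2j}=q(1-t\omega_j).
$$
Define $z(y)>0$ by $\gamma\{|x|>z(y)\}=y$. Take independent inputs $X_i\sim\mathcal N(0,z(q_i)^{-2})$ for $i\le2d$, and an additional standard one if $p$ is odd. Condition 1 then holds for every $B$. Let
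$$
f(x)=\sum_{i\le2d}\operatorname{sign}(x_i)\,\mathbb 1_{|x_i|>1}.
$$
The summands are independent and centered, with second and fourth moments $q_i$. So $\operatorname{Var}(Y)=2dq$, and the kurtosis is at most $3+1/(2dq)=\kappa$. By additivity, $\eta_{2j-1}=(1+t\omega_j)/(2d)$.

The tail bound $y\le\sqrt{2/\pi}\,e^{-z^2/2}/z$, where $z=z(y)$, gives
$$
\Big|\frac{d\log z}{d\log y}\Big|\le\frac1{z^2}.
$$
Moreover, $z(y)^2\ge c\log(e/y)$ on $]0,3/4]$, by continuity and since $z(y)^2\sim2\log(1/y)$ as $y\to0$. Hence $z(y)^2\ge c\log(p\kappa)$ for $y\le3q/2$.

Flipping $\omega_j$ thus changes the logarithms of two standard deviations by at most $Ct/\log(p\kappa)$. The divergence is at most $Ct^2/\log^2(p\kappa)$. The choice $t=c\min(1,\log(p\kappa)/\sqrt n)$ gives
$$
\mathcal R(n,B,\kappa)\ge c\min\big(1,\log(p\kappa)/\sqrt n\big).
$$
The larger of the two lower bounds has the stated order. ∎

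**Proof of Proposition 5**

Applying the Cauchy–Schwarz inequality to the martingale differences gives the standard bound
$$
\|\theta(Q,f)-\theta(Q,g)\|_1\le\|f-g\|_{L^2(Q)}\|f+g\|_{L^2(Q)}. \tag{10}
$$
Let $\widehat Q=\mathcal N(\overline X,S_B)$, and let $X^\circ$ be drawn from $\widehat Q$. Unconditionally, its coordinates are i.i.d. with eighth moment at most $C$. Since $\overline X_i\sim\mathcal N(0,1/n)$ and $nS_{ii}\sim\chi^2_{n-1}$ are independent,
$$
\mathbb E(X_i^\circ)^4=\frac{3+6(n-1)+3(n^2-1)}{n^2}\ge3+\frac3n.
$$
Let $E=\{x:(p-2)^{-1}\sum_{i\ge3}x_i^4\le3+1/n\}$. By Chebyshev's inequality, $P(E^c)$ and $\mathbb E\widehat Q(E)$ are $O(n^2/p)$, and so tend to $0$.

Let $f(x)=\operatorname{sign}(x_1)$ on $E$ and $f(x)=\operatorname{sign}(x_2)$ on $E^c$, with $\operatorname{sign}(0)=1$. Under $P$, the output is a symmetric sign, so its kurtosis is $1$. Let $e_1,e_2$ be the first two basis vectors. By (10) with $g=\operatorname{sign}(x_1)$, we have $\|\eta-e_1\|_1\to0$. The variance of $\operatorname{sign}(x_2)$ under $\widehat Q$ tends to $1$ in probability. So (10) with $g=\operatorname{sign}(x_2)$ and (5) give $\|\eta(\widehat Q,f)-e_2\|_1\to0$ in probability. ∎

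**Proof of Proposition 6**

If $\lambda>1$, the claimed bound exceeds $2$ for a suitable $C$. Assume that $\lambda\le1$. Correlations are scale invariant, so we may take $\sigma_{ii}=1$.

The matrix $nS$ is a sum of $n-1$ independent matrices $UU^T$ with $U\sim\mathcal N(0,\Sigma)$. Bernstein's inequality [20, Theorem 2.8.1] gives, for $C_0$ large enough,
$$
\mathbb P\Big(\max_{i,j}|S_{ij}-\sigma_{ij}|>\lambda/4\Big)\le2p^2e^{-cn\lambda^2}\le1/n.
$$
Outside this event, each empirical correlation $\widehat\rho_{ij}$ satisfies
$$
|\widehat\rho_{ij}-\sigma_{ij}|\le\big|1-\sqrt{S_{ii}S_{jj}}\big|+|S_{ij}-\sigma_{ij}|\le\lambda/2.
$$
Then no pair from different blocks is joined, and all the pairs of Condition 2 are joined. Thus $\widehat B=B$. Using $\widehat B$ instead of $B$ therefore adds at most $2/n$ to the risk, and Proposition 3 concludes. ∎

**Proof of Proposition 7**

Normalize $Pf=0$ and $Pf^2=1$, and write $\kappa=\kappa(P,f)$. Given $G$ and the ordering, $T_i$ has mean $\sum_{j>i}\widehat P\widehat D_j^2$. So, given $G$, the vectors of credits are i.i.d. with mean $\widehat\theta$.

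For each ordering, $X^*$ and $X^{*i}$ have unconditional distribution $P$. Hence $\mathbb ET_i^2\le4\kappa$, and each credit has second moment at most $8\kappa$. The average of $N$ repetitions is thus within $p\sqrt{8\kappa/N}$ of $\widehat\theta$ in expected $\ell^1$ norm. Taking positive parts does not increase the distance to $\eta$. We conclude with (5) and (9), as in the proof of Proposition 3. ∎

**Proof of Proposition 8**

We may assume that $m_RL^2\le cn$ for a small $c$, since otherwise the bound is trivial. By (5), it suffices to prove, for each ordering, that
$$
\mathbb E\sum_i|\delta_i(\widehat P^\pi)-\delta_i(P)|\le CL\sqrt{m_R/n}, \tag{11}
$$
where $\delta_i(Q)=Q(D_i^\pi(Q)^2)$. The sum in (11) is at most $2$.

The residual variance of $f$ given $x_{\le i}$ is the minimum of $Q(f-g)^2$ over the functions $g(x_{\le i})$ bounded by $1$. It is therefore $4$-Lipschitz in $Q$ for the total variation distance. Consequently,
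$$
\sum_i|\delta_i(Q)-\delta_i(Q')|\le8p\,\mathrm{TV}(Q,Q'). \tag{12}
$$

*Step 1: reduction to exactly local regressions.* Let $Q$ be the Vecchia approximation [19] of $P$. Under $Q$, the distribution of $X_j$ given its predecessors is that of $X_j$ given $X_{v_j}$ under $P$. We bound the error by polynomial approximation, as in [5].

Let $u=[1:j-1]$, and let $\lambda_+$ be the largest eigenvalue of $\Sigma$. The regression vector of $X_j$ on $X_u$ is
$$
\Sigma_{uu}^{-1}\Sigma_{uj}=\sum_{k\ge0}(I-\Sigma_{uu}/\lambda_+)^k\,\Sigma_{uj}/\lambda_+.
$$
The first $R$ terms are supported on $v_j$, and the remainder has norm at most $\Lambda e^{-R/\Lambda}$. Since $\operatorname{Var}(X_j\mid X_u)\ge\lambda_+/\Lambda$, we get
$$
\mathrm{KL}(P\|Q)=\frac12\sum_j\log\frac{\operatorname{Var}(X_j\mid X_{v_j})}{\operatorname{Var}(X_j\mid X_{<j})}\le p\Lambda^3e^{-2R/\Lambda}\le(pn)^{-5}.
$$
By Pinsker's inequality and (12), replacing $P$ by $Q$, both in the target and in the distribution of the sample, changes the left-hand side of (11) by at most $C/n$. We make this replacement. Then (6) holds with $v=v_j$ and a noise vector $Z_j$ that is independent of $\mathcal G_{j-1}$.

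*Step 2: an unbiased version of the sampler.* At step $j$, with $v=v_j$, let $a_0$ be the solution of smallest norm of $\langle a,\mathbf 1\rangle=1$ and $G_v^Ta=X_v^*$. Its squared norm is
$$
h_j=\frac{1+(X_v^*-\overline X_v)^TS_{vv}^{-1}(X_v^*-\overline X_v)}n.
$$
Let $\tau=C_1m_R/n$, where $C_1\ge1$ is a universal constant fixed below. We take $c$ small enough that $\tau L\le1$. If $h_j\le\tau$, the sampler draws $a$ from the measure $\nu$ of Lemma 3, with $N\ge n/2$.

For the analysis, modify the sampler: if $h_j>\tau$, draw $X_j^*$ from its conditional distribution under $Q$, with fresh randomness. In this case, set $A\varphi=\gamma\varphi$. By (6), in both cases the distribution of $X_j^*$ given $\mathcal G_{j-1}$ is its conditional distribution under $Q$. Thus $X^*\sim Q$.

Standardize the marginal of $Q$ on $v$. Chi-square tail bounds and the singular value bound [20, Theorem 4.6.1] show that, with probability at least $1-Ce^{-3m_R}$,
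$$
|X_v^*|^2+|\overline X_v|^2\le Cm_R\qquad\text{and}\qquad S_{vv}\succeq I/2.
$$
For $C_1$ large enough, this gives $\mathbb P(h_j>\tau)\le C(pn)^{-3}$. The two samplers can be coupled to agree unless some $h_j$ exceeds $\tau$. By (12), the modification changes the left-hand side of (11) by at most $C/n$.

From now on, $\widehat P$ denotes the distribution given $G$ of the modified sampler, and $D_j=D_j^\pi(Q)$. As in the proof of Proposition 2, we have $b_j=A\varphi$, where $\varphi$ is $D_j$ viewed as a function of the $j$-th standardized innovation. Lemmas 2 and 3 then give
$$
\mathbb E\sum_i|\widehat P\widehat D_i^2-\widehat PD_i^2|\le C\sqrt\tau. \tag{13}
$$

*Step 3: a one-step entropy bound.* We claim that, at each step, every $\varphi$ with $0\le\varphi\le e^L$ and $\gamma\varphi=1$ satisfies, conditionally on $\mathcal G_{j-1}$,
$$
\operatorname{Var}(A\varphi)\le C\tau L\,\gamma(\varphi\log\varphi). \tag{14}
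$$
This is clear if $h_j>\tau$. Otherwise, write $\varphi=\min(\varphi,2)+\psi$. The elementary inequality
$$
(\min(x,2)-1)^2+(x-2)_+\le C(x\log x-x+1)
$$
shows that $\operatorname{Var}_\gamma\min(\varphi,2)$ and $\gamma\psi$ are at most $C\gamma(\varphi\log\varphi)$. Lemma 3 thus handles $\min(\varphi,2)$.

Since $\gamma\psi\le1$ and $0\le\psi\le e^L$, we have $\|\psi\|_{1+s}^2\le e^{2sL}\gamma\psi$ for $s\in[0,1]$. By the identity in Lemma 3, (4) and Lemma 1,
$$
\operatorname{Var}(A\psi)\le C(\tau L+L^2/n)\,\gamma\psi\le C\tau L\,\gamma\psi.
$$
This proves (14).

*Step 4: integration under $\widehat P$.* Fix $i$, and let
$$
g=\frac{D_i^2+1/(pn)}{QD_i^2+1/(pn)},\qquad M_j=\mathbb E_Q(g\mid x_{\le j}).
$$
Since $D_i^2\le4$, both $g$ and the ratios $M_j/M_{j-1}$ are at most $e^L$. Let $\varphi_j$ be $M_j/M_{j-1}$, viewed as a function of the $j$-th standardized innovation with the past fixed at $X^*_{<j}$.

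Let $\mathbb P'$ have density $g(X^*)$ with respect to the distribution $\mathbb P$ of $(G,X^*)$. Its marginal on $G$ has density $\widehat Pg$. By Step 2, $\mathbb E(g(X^*)\mid\mathcal G_j)=M_j(X^*)$. So, under $\mathbb P'$, the density of $Z_j$ given $\mathcal G_{j-1}$, with respect to $\mathcal N(0,I_n)$, is $A\varphi_j$.

The matrix $G$ is in bijection with $(Z_1,\dots,Z_p)$. The chain rule, the convexity of the divergence, the bound $\mathrm{KL}\le\chi^2$ and (14) give
$$
\mathrm{KL}(\mathbb P'_G\|\mathbb P_G)\le\sum_j\mathbb E'\operatorname{Var}(A\varphi_j)\le C\tau L\sum_j\mathbb E'\gamma(\varphi_j\log\varphi_j)=C\tau L\,Q(g\log g)\le C\tau L^2.
$$
Here each variance is taken over a standard Gaussian $Z_j$, with $\mathcal G_{j-1}$ fixed. By Pinsker's inequality, $\mathbb E|\widehat Pg-1|\le CL\sqrt\tau$. Multiplying by $QD_i^2+1/(pn)$ and summing over $i$, we obtain
$$
\mathbb E\sum_i|\widehat PD_i^2-QD_i^2|\le CL\sqrt\tau.
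$$
Together with (13), this proves (11). ∎
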